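\documentclass{article}
\usepackage[height=8.6in,width=6.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[sort&compress,numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\btau}{\bar{\tau}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\ip}[2]{\langle {#1},\,{#2}\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{AdaDelay Revisited:\\ A One-Page Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the convergence theorem for AdaDelay, the
asynchronous stochastic gradient method of Sra, Yu, Li and Smola whose
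stepsizes depend on the observed delays. A single inequality, valid for every
fixed sequence of delays, yields the bounds for both the uniform and the scaled
delay model with their explicit constants. The printed statement needs three
corrections, and we show by example that it is false if any one of them is
omitted. Our argument also shows that the delays can be removed from the leading
term of the error.
\end{abstract}

\section{Introduction}
Let $\Xc\subset\reals^d$ be compact and convex, and let $F(\cdot\,;\xi)$ be a
convex loss that depends on a random sample $\xi$. The task is to solve
\begin{equation}\label{eq:problem}
  \min_{x\in\Xc}\quad f(x):=\E[F(x;\xi)].
\end{equation}
When stochastic gradient descent (SGD) runs asynchronously, the gradient used in
update $t$ was computed at an iterate that is $\tau_t$ updates old. AdaDelay,
due to \citet{sra}, gives this gradient the stepsize
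$(L+c\sqrt{t+\tau_t})^{-1}$. Their Theorem~3.1 gives explicit $O(\sqrt T)$ bounds
on the cumulative error of $T$ updates under two models of random delay.

\paragraph{Motivation.}
The proof in \citep{sra} takes six lemmas (A.2--A.7), and most of its length has
two causes. First, the stepsizes are not monotone, and their increments are
averaged over the joint law of two consecutive delays, once for each model.
Second, $f$ is linearized at the current iterate. This leaves a difference of
gradients, which is expanded into four Bregman divergences and telescoped. The
surviving terms are then counted using tail probabilities, again once for each
model. The telescoping also presumes that $t\mapsto t-\tau_t$ is one-to-one,
which neither model guarantees.

\paragraph{Contributions.}
Our proof needs none of these steps. We fix the delays, linearize $f$ at the
stale iterate, and bound each increment of the inverse stepsize in terms of the
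current delay alone. The delay model enters only at the end, through the range
and the first two moments of each $\tau_t$. We use no auxiliary lemmas, and the
delays may depend on one another arbitrarily.

The theorem we prove is Theorem~3.1 of \citep{sra} with the following corrections.
\begin{enumerate}[(i)]
\item In the uniform model, the mean delay must be nonzero.
\item In the scaled model, the term with $G^2$ needs a factor $L$. This factor is
  present in Lemma~A.6 of \citep{sra} but absent from the theorem.
\item The constant $G$ must control the stochastic gradients, as it does in the
  proof of Lemma~A.5 of \citep{sra}, although Assumption~2.4 there mentions only
  $\nabla f$. No problem instance is lost by this change
  (Corollary~\ref{corr:mean}).
\end{enumerate}
Appendix~\ref{app} shows that each correction is needed even after the other two
have been made. The proof of the theorem does not use the appendix.

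\paragraph{Related Work.}
We know of no proof of this theorem other than the original, which follows
\citet{agarwal}. The closest argument to ours is that of \citet[Lemma~1]{feyz},
from whom we take the linearization at the stale iterate. Their theorems require
a maximum delay $\tau_{\max}$ and monotone stepsizes below
$1/(L(\tau_{\max}+1)^2)$, so they do not cover AdaDelay. Absorbing the noise by
Young's inequality is standard \citep{lan,dekel}. Bounding the distance to the
stale iterate by the intervening steps is done in \citep{agarwal,sra}, and
summation by parts with positive increments appears in \citep{sra}. What we add
is the reduction of both delay models to the distribution-free estimates
\eqref{eq:master} and \eqref{eq:incr}, together with the counterexamples.

Later work treats irregular delays for other algorithms. \citet{aviv} query
gradients at averaged iterates. \citet{mishchenko} and \citet{koloskova} study
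unconstrained problems with other delay-dependent stepsizes. \citet{zheng} use
prescribed stepsizes under scaled delays, and obtain the rate
$O(\log T/\sqrt T)$ for convex objectives.

\section{Problem Setup and Algorithm}
We work in the setting of \citep{sra}. The function $f$ is differentiable,
$\E[\nabla F(x;\xi)]=\nabla f(x)$, and $x^*$ solves \eqref{eq:problem}. The
following bounds hold for all $x,y\in\Xc$.

\begin{assum}[Lipschitz gradients]\label{ass:lip}
$\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$.
\end{assum}
\begin{assum}[Bounded variance]\label{ass:var}
$\E\norm{\nabla F(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
\end{assum}
\begin{assum}[Compact domain]\label{ass:dom}
$\norm{x-x^*}\le R$.
\end{assum}
\begin{assum}[Bounded gradient]\label{ass:grad}
$\E\norm{\nabla F(x;\xi)}^2\le G^2$.
\end{assum}

The last condition is the gradient bound of \citep[Assumption~A]{agarwal}, the
paper to which \citep{sra} attributes its own. It is weaker than the almost sure
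bound $\norm{\nabla F}\le G$ used in the original proof.

\paragraph{Notation:}
Norms are Euclidean, $\Pi_\Xc$ is the projection onto $\Xc$, $f^*=f(x^*)$, and
$a^+=\max(a,0)$.

\subsection{Delay model}
As is implicit in \citep{sra}, every update uses a fresh sample, and the delays
do not depend on the data. Formally, the samples $\xi_1,\xi_2,\ldots$ are i.i.d.\
and independent of the sequence $(\tau_t)$ of nonnegative integer delays.

\begin{assum}[Delay]\label{ass:delay}
One of the following holds.
\begin{enumerate}[(A)]
\item \textbf{Uniform:} $\tau_t$ is uniform on $\{0,1,\ldots,2\btau\}$, where
  $2\btau$ is a positive integer. For $t\le2\btau$ we require only
  $\tau_t\le2\btau$ and $\E[\tau_t]\le\btau$.
\item \textbf{Scaled:} $\tau_t<\theta_tt$ for constants $\theta_t\in(0,1)$. We
  write $\btau_t=\E[\tau_t]$ and $B_t^2=\E[\tau_t^2]$.
\end{enumerate}
\end{assum}

\noindent\textbf{Remark:}
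An early uniform delay can point to a time before the first iterate. One may
truncate it at $t-1$, condition it on $\tau_t<t$, or leave it unchanged and read
the initial point. Model (A) includes all three conventions.

\subsection{Algorithm}
Fix $x_1\in\Xc$ and $c>0$, and put $x_s=x_1$ for $s<1$. For $t\ge1$, AdaDelay
computes
\begin{equation}\label{eq:iter}
  x_{t+1}=\Pi_\Xc(x_t-\alpha_tg_t),\quad
  g_t=\nabla F(x_{t-\tau_t};\xi_t),\quad
  \alpha_t=\frac1{L+\eta_t},\quad
  \eta_t=c\sqrt{t+\tau_t}.
\end{equation}
Its output after $T$ updates is $\bar x_T=\frac1T\sum_{t=1}^Tx_{t+1}$.

\section{Analysis}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lip}--\ref{ass:grad} hold, and let $T\ge1$. Under
Assumption~\ref{ass:delay}(A), the iterates \eqref{eq:iter} satisfy
\begin{align*}
  \E\sum_{t=1}^T\bigl(f(x_{t+1})-f^*\bigr)\le{}&
  \Bigl(\sqrt2cR^2\btau+\frac{\sigma^2}c\Bigr)\sqrt T
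  +\frac{LG^2(4\btau+3)(\btau+1)}{6c^2}\log T\\
  &+\frac{(L+c)R^2}2+\btau GR
  +\frac{LG^2\btau(\btau+1)(2\btau+1)^2}{6(L^2+c^2)}.
\end{align*}
Under Assumption~\ref{ass:delay}(B), they satisfy
\begin{align*}
  \E\sum_{t=1}^T\bigl(f(x_{t+1})-f^*\bigr)\le{}&
  \frac{\sigma^2}c\sqrt T
  +\frac{cR^2}2\sum_{t=2}^T\frac{\btau_t+1}{\sqrt{2t-1}}
  +GR\Bigl[1+\sum_{t=1}^{T-1}\frac{B_t^2}{(T-t)^2}\Bigr]\\
  &+LG^2\sum_{t=1}^T\frac{B_t^2+1+\btau_t}{L^2+c^2(1-\theta_t)t}
  +\frac{(L+c)R^2}2.
\end{align*}
Both bounds remain true when the terms containing $GR$ are deleted.
\end{theorem}

\begin{proof}
Condition on all the delays, and write $\E_\xi$ for the expectation over the
samples. Put
\[
  k_t=\min(\tau_t,t-1),\quad y_t=x_{t-k_t},\quad \zeta_t=g_t-\nabla f(y_t),\quad
  r_t=\norm{x_t-x^*}^2,\quad d_t=\norm{x_{t+1}-x_t}.
\]
We use, in turn, convexity and smoothness at $y_t$, the optimality condition of
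the projection, and Young's inequality:
\begin{align*}
  f(x_{t+1})-f^*&\le\ip{g_t-\zeta_t}{x_{t+1}-x^*}+\tfrac L2\norm{x_{t+1}-y_t}^2,\\
  \ip{g_t}{x_{t+1}-x^*}&\le\alpha_t^{-1}\ip{x_t-x_{t+1}}{x_{t+1}-x^*}
     =\tfrac{L+\eta_t}2(r_t-r_{t+1}-d_t^2),\\
  -\ip{\zeta_t}{x_{t+1}-x^*}&\le-\ip{\zeta_t}{x_t-x^*}
     +\tfrac1{2\eta_t}\norm{\zeta_t}^2+\tfrac{\eta_t}2d_t^2.
\end{align*}
Add these and take expectations. Since $\xi_t$ is independent of $(x_t,y_t)$, the
term $\ip{\zeta_t}{x_t-x^*}$ has mean zero, and so
\begin{equation}\label{eq:step}
  \E_\xi f(x_{t+1})-f^*\le\frac{L+\eta_t}2\,\E_\xi[r_t-r_{t+1}]
  +\frac{\sigma^2}{2c\sqrt t}
  +\frac L2\,\E_\xi\bigl[(d_{t-k_t}+\dots+d_t)^2-d_t^2\bigr].
\end{equation}
The last bracket is a sum of $k_t(k_t+2)$ products $d_id_j$. As
$d_i\le\alpha_i\norm{g_i}$, Cauchy--Schwarz bounds the mean of each by
$G^2/(L^2+c^2(t-k_t))$. Now sum over $t$. With $\eta_0=0$, summation by parts gives
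$\sum_t\eta_t(r_t-r_{t+1})\le\sum_t(\eta_t-\eta_{t-1})r_t$, and $0\le r_t\le R^2$.
Hence
\begin{gather}
  \E_\xi\sum_{t=1}^T\bigl(f(x_{t+1})-f^*\bigr)
  \le\frac{R^2}2(L+V)+\frac{\sigma^2}c\sqrt T+\frac{LG^2}2S,\label{eq:master}\\
  \text{where}\quad V=\sum_{t=1}^T(\eta_t-\eta_{t-1})^+,\qquad
  S=\sum_{t=1}^T\frac{k_t(k_t+2)}{L^2+c^2(t-k_t)}.\notag
\end{gather}
Whatever the previous delay was, we have
\begin{equation}\label{eq:incr}
  (\eta_t-\eta_{t-1})^+\le c\bigl(\sqrt{t+\tau_t}-\sqrt{t-1}\bigr)
  \le\frac{c(1+\tau_t)}{\sqrt t+\sqrt{t-1}}
  =c(1+\tau_t)\bigl(\sqrt t-\sqrt{t-1}\bigr).
\end{equation}
It remains to average $V$ and $S$ over the delays.

\emph{Scaled delays.} Here $\tau_1=0$ and $k_t=\tau_t<\theta_tt$, so
\[
  \E V\le c+c\sum_{t=2}^T\frac{\btau_t+1}{\sqrt{2t-1}},\qquad
  \E S\le\sum_{t=1}^T\frac{B_t^2+2\btau_t}{L^2+c^2(1-\theta_t)t}.
\]
Substituting in \eqref{eq:master} proves the second bound.

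\emph{Uniform delays.} If $\btau\ge1$, then \eqref{eq:incr} gives
$\E V\le c(1+\btau)\sqrt T$. If $\btau=\frac12$, then $\eta_t$ is nondecreasing and
$V=\eta_T\le c\sqrt{2T}$. In both cases $\E V\le2\sqrt2c\btau\sqrt T$.

For $S$ we may assume $T\ge2$, since $k_1=0$. Let $m=2\btau$ and
$K=(4\btau+3)(\btau+1)/3$. The numerator $k_t(k_t+2)$ is at most $t^2-1$, and for
$t>m$ its mean is $K-1$. The means of the first $m+1$ numerators therefore total
at most
\[
  \sum_{t=1}^m(t^2-1)+K-1=\frac{m(m+2)(4m+2)}{12}\le C+\frac23,\qquad
  C:=\frac{m(m+2)(m+1)^2}{12}.
\]
(The excess over $C$ is $\frac12$ for $m=1$, is $\frac23$ for $m=2$, and is negative
for $m\ge3$.) Every later denominator is at least $c^2(t-m)$. Since
$\frac23\le\log T$,
\[
  \E S\le\frac{C+2/3}{L^2+c^2}+\frac{K-1}{c^2}\log T
  \le\frac C{L^2+c^2}+\frac K{c^2}\log T.
\]
As $C=\btau(\btau+1)(2\btau+1)^2/3$, substituting in \eqref{eq:master} proves the
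first bound.
\end{proof}

\noindent\textbf{Remark:}
If $\norm{\nabla F}\le G$ almost surely, the bound on $d_id_j$ holds pathwise and
no conditioning is needed. The delays may then depend on earlier samples, provided
that $\xi_t$ is independent of $(\xi_1,\ldots,\xi_{t-1},\tau_1,\ldots,\tau_t)$.
The case of no delay is covered by (B), or by \eqref{eq:master} with $V=c\sqrt T$
and $S=0$.

\medskip
We record two consequences. The first covers every problem allowed by the printed
assumptions of \citep{sra}, with no change to the terms of order $\sqrt T$.

\begin{corr}\label{corr:mean}
If Assumption~\ref{ass:grad} is replaced by $\norm{\nabla f}\le G_0$ on $\Xc$, then
Theorem~\ref{thm:main} holds with $G^2=G_0^2+\sigma^2$.
\end{corr}
\begin{proof}
We have $\E\norm{\nabla F(x;\xi)}^2
=\norm{\nabla f(x)}^2+\E\norm{\nabla F(x;\xi)-\nabla f(x)}^2$.
\end{proof}

By Jensen's inequality, dividing either bound by $T$ bounds $\E f(\bar x_T)-f^*$.
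The leading coefficient so obtained grows with the mean delay. The second
corollary removes this dependence, in line with the result of \citep{agarwal} for
monotone stepsizes.

\begin{corr}\label{corr:rate}
In the setting of Theorem~\ref{thm:main}, suppose that (A) holds, or that (B) holds
with $\sup_tB_t<\infty$ and $\sup_t\theta_t<1$. Then, as $T\to\infty$,
\[
  \E f(\bar x_T)-f^*\le\Bigl(\frac{cR^2}2+\frac{\sigma^2}c\Bigr)\frac1{\sqrt T}
  +O\Bigl(\frac{\log T}T\Bigr).
\]
\end{corr}
\begin{proof}
We have $0\le\eta_t-c\sqrt t\le c\tau_t/(2\sqrt t)$ and
$\E_\xi|r_t-r_{t+1}|\le2R\,\E_\xi d_t\le2RG/(c\sqrt t)$. Summing by parts with the
increasing weights $c\sqrt t$, and bounding the remainder term by term, gives
\[
  \E_\xi\sum_{t=1}^T\eta_t(r_t-r_{t+1})\le cR^2\sqrt T+GR\sum_{t=1}^T\frac{\tau_t}t.
\]
Use this in place of $R^2V$ in \eqref{eq:master}. Both $S$ and $\sum_t\tau_t/t$
have mean $O(\log T)$.
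\end{proof}

\section{Conclusions}
Both AdaDelay bounds follow from the one-step inequality \eqref{eq:step}. The
delays act through two explicit sums: $V$ measures the upward variation of the
inverse stepsize, and $S$ measures how far the iterate can move while a gradient
is being computed. To treat another delay model it suffices to average these two
sums.

\appendix
\section{Technical details of the three corrections}\label{app}

\subsection{The uniform bound fails for $\btau=0$}
Take $F=f=x$ on $\Xc=[0,1]$, with $x_1=1$, $L=G=R=1$, $\sigma=0$ and $c=4\sqrt T$.
Then $\sum_{t\le T}\alpha_t\le\frac12$, so the cumulative error is at least $T/2$.
The first bound with $\btau=0$ is $O(\sqrt T)$.

\subsection{The scaled bound fails without the factor $L$}
Take $F=f=Lx^2/2$ on $\Xc=[-1,1]$, with $x_1=1$, $G=L$, $R=c=1$, $\sigma=0$ and
$T=12$. Let $\tau_1=0$, $\tau_t=1$ for $t\ge2$, and $\theta_t=\frac34$. As
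$L\to\infty$ we have $L\alpha_t\to1$, so $x_2,\ldots,x_{13}$ tend to two periods of
$0,-1,-1,0,1,1$. The cumulative error is thus $(4+o(1))L$. With $G^2$ in place of
$LG^2$, the second bound is at most $(\frac32+\frac{\pi^2}6)L+O(1)$, which is smaller
for large $L$.

\subsection{Both bounds fail if $G$ bounds only $\nabla f$}
The example uses a narrow cone. The noise keeps the iterate on its boundary and
turns it so quickly that a stale gradient says little about its current direction.

\paragraph{The instance.}
Let $n$ be a large integer. All implied constants below are absolute. Set
\[
  b=n^{-2},\qquad c=n^{-10},\qquad T=n^{24},\qquad m=2\btau=2\lceil n^{9/4}\rceil,
\]
\[
  \Xc=\{(u,v)\in\reals\times\reals^D:\ n\norm v\le u\le2n^2\},\qquad
  F((u,v);\xi)=bu+h(v)+\ip\xi v.
\]
Here $\xi$ is uniform on the signed basis vectors $\pm e_1,\ldots,\pm e_D$, and $h$
is the Huber function, equal to $\norm v^2/2$ for $\norm v\le b$ and to
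$b\norm v-b^2/2$ otherwise. Its gradient is $1$-Lipschitz, parallel to $v$, and of
norm at most $b$. So $x^*=0$, $f^*=0$ and $\norm{\nabla f}\le\sqrt2b$, and we may
take $L=\sigma=1$ and $R=3n^2$.

Let the delays be uniform on $\{0,\ldots,m\}$, truncated at $t-1$. They satisfy (A).
They also satisfy (B), with $\theta_t=1-\frac1{2t}$ for $t\le2m$ and
$\theta_t=\frac12$ afterwards. With $G=\sqrt2b$, each bound of
Theorem~\ref{thm:main} equals
\begin{equation}\label{eq:claimed}
  \frac{\sigma^2\sqrt T}c+O\Bigl(\frac{b^2m^2\log T}{c^2}\Bigr)=n^{22}+o(n^{21}).
\end{equation}
We show that, starting from $x_1=\frac n2(n,e_1)$, the expected cumulative error is
at least $n^{22}+n^{21}-o(n^{21})$.

Let $\Omega$ be the event that $e_1,\xi_1,\ldots,\xi_T$ are pairwise orthogonal. It
is independent of the delays, and we choose $D$ so large that its probability is at
least $1-n^{-2}$. We work on $\Omega$ and write
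\[
  x_t=(u_t,v_t),\quad w_t=\norm{v_t},\quad z_t=w_t/\alpha_t,\quad
  p_t=\nabla h(v_{t-\tau_t}),\quad q_t=\ip{p_t}{v_t}/w_t.
\]
Then $|q_t|\le b$. Since $v_s$ lies in the span of $e_1,\xi_1,\ldots,\xi_{s-1}$, we
have $\xi_t\perp v_s$ for $s\le t$. Also $\alpha_j/\alpha_t=1+O(n^{-8})$ when
$|j-t|\le m$, because then $|\eta_j-\eta_t|\le c\sqrt{2m}$.

\paragraph{The iterates stay on the boundary.}
We prove by induction that $u_t=nw_t$ and $n/4\le z_t\le n$. This holds for $t=1$.
Before projection, update $t$ produces $(nw_t-\alpha_tb,\tilde v_t)$ with
$\tilde v_t=v_t-\alpha_t(p_t+\xi_t)$, and
\begin{equation}\label{eq:tilde}
  \frac{\norm{\tilde v_t}}{\alpha_t}=\sqrt{(z_t-q_t)^2+1+O(b^2)}
  =z_t-q_t+\frac1{2z_t}+O(n^{-3})\ge z_t+\frac1{3n}.
\end{equation}
This point lies outside the cone $n\norm v\le u$. Its projection onto the cone is
$w'(n,\tilde v_t/\norm{\tilde v_t})$, where
$(n^2+1)w'=n(nw_t-\alpha_tb)+\norm{\tilde v_t}$. Since $w'\le2n$, that projection
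belongs to $\Xc$ and so equals $x_{t+1}$. Thus $u_{t+1}=nw_{t+1}$ and
\begin{equation}\label{eq:w}
  (n^2+1)(w_{t+1}-w_t)=\alpha_t\Bigl(\frac1{2z_t}-\frac1n-q_t+O(n^{-3})\Bigr).
\end{equation}
It follows that $(n^2+1)(z_{t+1}-z_t)=\frac1{2z_t}-\frac1n+O(n^{-2})$. The increment
of $z_t$ is therefore $O(n^{-3})$, positive if $z_t\le n/3$, and negative if
$z_t\ge2n/3$. This completes the induction.

\paragraph{Stale gradients are nearly orthogonal to $v_t$.}
By \eqref{eq:tilde} and \eqref{eq:w}, $v_{j+1}=\kappa_j\tilde v_j$ with
$0<\kappa_j\le1-\frac1{4n^2}$. For $t-\tau_t\le j<t$ we have $\xi_j\perp p_t$, and
hence
\[
  |\ip{p_t}{v_{j+1}}|\le\Bigl(1-\frac1{4n^2}\Bigr)|\ip{p_t}{v_j}|+\alpha_jb^2.
\]
Iterating, and dividing by $w_t\ge n\alpha_t/4$, gives
\[
  q_t\le b\varepsilon_t,\qquad
  \varepsilon_t:=5\bigl(e^{-\tau_t/(4n^2)}+bm/n\bigr).
\]
We always have $\varepsilon_t=O(1)$. For $t>m$ we also have
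$\E\varepsilon_t=O(n^2/m+bm/n)=O(n^{-1/4})$.

\paragraph{The cumulative error.}
Insert $q_t\le b\varepsilon_t$ and $\frac1{2z}\ge\frac2n-\frac{2z}{n^2}$ into
\eqref{eq:w}, multiply by $n^2$, and sum over $t$. The left side telescopes and
$w_{T+1}\le n$, so
\[
  2\sum_{t=1}^Tw_t\ge\sum_{t=1}^T\alpha_t\bigl(n-\varepsilon_t-O(n^{-1})\bigr)-O(n^5).
\]
Now $\alpha_t=(1+O(n^{-8}))/(1+c\sqrt t)$, and comparison with an integral gives
$\sum_{t\le T}(1+c\sqrt t)^{-1}=2n^{22}-O(n^{20}\log n)$. Consequently
$\E[\sum_{t\le T}w_{t+1}\mid\Omega]\ge n^{23}-o(n^{22})$. Finally, $f\ge0$ on $\Xc$,
and on $\Omega$ we have $f(x_t)\ge b(n+1)w_t-b^2/2$. Therefore
\[
  \E\sum_{t=1}^Tf(x_{t+1})
  \ge(1-n^{-2})\Bigl(\frac{n+1}{n^2}\bigl(n^{23}-o(n^{22})\bigr)-\frac{n^{20}}2\Bigr)
  =n^{22}+n^{21}-o(n^{21}),
\]
which exceeds \eqref{eq:claimed} for large $n$.

\end{document}
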